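# Sample splitting and a phase transition in changepoint estimation via sparse projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The `inspect` algorithm of Wang and Samworth (2018) locates a change in a $p$-dimensional mean by projecting the CUSUM matrix on a direction learnt from its soft-thresholded version. Its localisation guarantees concern a sample-splitting variant, but in practice it is run on the full sample. We ask whether the splitting matters, and find that it does, by a power of $p$. Reusing the data pulls the estimate towards the middle of the series. We determine the exact signal strength at which the estimate locks on to the true changepoint, and its limiting behaviour on either side. With the recommended tuning, this threshold has order $p^{3/4}$ up to logarithms, even if only one coordinate changes. For sparse changes of equal size, no tuning improves on the threshold attained by the largest single CUSUM entry. By contrast, the suitably tuned split algorithm is consistent down to the minimax detection rate at every sparsity level. A degrees-of-freedom correction removes the bias without splitting.

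## 1 Introduction

A change shared by many data streams may be too small to see in any one of them. Projection is an attractive way to pool the evidence, since it reduces the problem to a univariate one. The `inspect` algorithm of Wang and Samworth (2018) soft-thresholds the matrix of cumulative sum (CUSUM) statistics at a level $\lambda$, extracts the leading left singular vector, and reports the peak of the CUSUM series projected on that vector. The idea has been extended to missing data, group sparsity and regression (Follain, Wang and Samworth, 2022; Cai and Wang, 2023; Gao and Wang, 2022).

The direction and the projected noise are dependent. Wang and Samworth therefore analyse a variant that learns the direction from the odd time points and the location from the even ones, while advising users to keep the sample whole. We ask whether these two algorithms locate the same changes.

Our main contribution is to show that they do not. The comparison involves the energy $\mathcal E$ of the change and the expected number $D$ of noise coordinates that exceed $\lambda$ at a given time. For changes with large entries, the full-sample algorithm needs $\mathcal E>\kappa_cD$, with an explicit constant $\kappa_c$. The split algorithm needs only $\mathcal E$ of order roughly $D^{1/2}$. The full-sample algorithm can fail with a consistent direction, and the split algorithm can succeed with a direction asymptotically orthogonal to the truth. Tuning does not close the gap: over dense changes, the energies required are $p^{1+o(1)}$ and $p^{1/2+o(1)}$ respectively.

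In more detail, reuse of the data adds a smooth hump of height proportional to $D$ to the projected series. The signal contributes a cusp at the changepoint, which remains the maximum only if it is sharp and tall enough. Stein's identity gives an observable expression for the hump, so it can be subtracted. This step borrows from unbiased risk estimation (Stein, 1981; Donoho and Johnstone, 1995).

The best earlier guarantee that we know for `inspect` is the original one. For a $k$-sparse change it requires splitting and $\mathcal E\gtrsim k\log(p\log n)$, a condition regarded as a weakness of the method for dense changes (Moen, Glad and Tveten, 2024). We weaken it by a factor of up to $p^{1/2}$, reaching the detection rate of Liu, Gao and Samworth (2021). Localisation near that rate is known for other methods (Pilliat, Carpentier and Verzelen, 2023; Moen et al., 2024), and Reale, Price and Robertson (2027) obtain sharp results for a centred soft-threshold scan. Kaul et al. (2021) derive the oracle limit law for a plug-in least squares estimator.

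The closest negative results are those of Bleakley and Vert (2011) and Torgovitski (2015). They show that sums of squared CUSUMs in short panels can converge to a spurious location when the CUSUM weights are ill chosen. For independent noise that effect disappears under the standardised weights used here. Qian et al. (2024) show that overfitting can spoil segmentation by in-sample loss, and advocate cross-fitting.

Section 2 defines the estimators. Section 3 treats the full-sample algorithm, and Section 4 the split and corrected ones. Proofs occupy Section 5, with auxiliary results in Section 6.

Throughout, $Z\sim N(0,1)$, and $M_t$ is the $t$th column of a matrix $M$. We write $\eta(x):=\operatorname{sgn}(x)(|x|-\lambda)_+$ and $\pi_\lambda:=\mathbb P(|Z|>\lambda)$. For an array $Y$, the notation $Y\prec B$, or $Y=O_\prec(B)$, means that $\mathbb P(\max|Y|>p^\varepsilon B)\to0$ for every $\varepsilon>0$, the maximum being over all entries.

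## 2 Problem description

We observe independent $X_t\sim N_p(\mu+\theta\mathbb 1_{\{t>z\}},I_p)$ for $1\le t\le n$, where $\theta\ne0$. Put
$$k:=\|\theta\|_0,\qquad \vartheta:=\|\theta\|_2,\qquad a:=\sqrt{z(n-z)/n}\;\theta,\qquad \mathcal E:=\|a\|_2^2 .$$
Limits are taken as $p\to\infty$, with $\log n\asymp\log p$, with $n$ and $z$ even, and with $z=\zeta n+O(1)$ for a fixed $\zeta\in(0,1/2)$. The case $\zeta>1/2$ follows by reflection. Constants may depend on $\zeta$. An estimator $\hat z$ is *consistent* if $\hat z/n\to\zeta$ in probability.

The CUSUM matrix $T\in\mathbb R^{p\times(n-1)}$ has columns
$$T_t:=\sqrt{\frac{t(n-t)}n}\Bigl(\frac1{n-t}\sum_{s>t}X_s-\frac1t\sum_{s\le t}X_s\Bigr).$$
For $x,x'\in(0,1)$, define
$$\ell(x):=\tfrac12\log\frac x{1-x},\qquad R(x,x'):=e^{-|\ell(x)-\ell(x')|},\qquad g(x):=R(x,\zeta).$$
With $R_{st}:=R(s/n,t/n)$ and $\gamma_t:=R_{tz}$, direct calculation gives
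$$T=a\gamma^\top+U,\tag{1}$$
where the rows of $U$ are independent centred Gaussian vectors with covariance $(R_{st})$.

For a deterministic $\lambda\ge0$, let $S:=\eta(T)$ entrywise, with leading left and right singular vectors $\hat v$ and $\hat u$. The *full-sample estimator* is
$$\hat z_{\rm full}\in\operatorname*{argmax}_t|\hat v^\top T_t|.$$
The *split estimator* $\hat z_{\rm split}$ computes $\hat v$ from the odd observations, maximises the absolute projected CUSUM of the even observations, and doubles the result. Ties are broken uniformly at random, and the output is $n/2$ if $S=0$.

These are Algorithms 2 and 3 of Wang and Samworth with their constraint set $\mathcal S_2$, the version used in their simulations. We do not treat their nuclear-norm version.

Let $d_s:=\|S_s\|_0$ and $D:=p\pi_\lambda$. Stein's identity gives $\mathbb E(S_{js}U_{jt})=R_{st}\mathbb P(S_{js}\neq0)$, so
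$$\mathbb E(S_s^\top T_t)=\mathbb E(S_s^\top a)\,\gamma_t+\mathbb E(d_s)\,R_{st}.\tag{2}$$
The projected series is proportional to $\sum_s\hat u_sS_s^\top T_t$. The first term in (2) produces the cusp and the second the hump.

## 3 The full-sample estimator

### 3.1 A sharp threshold

Let $L(x):=-x\log x/(1-x)$ and $\Gamma:=L(\zeta)+L(1-\zeta)-1$. Define
$$h(x):=g(x)\,\frac{L(x)+L(1-\zeta)-1}{\Gamma}\qquad(x\ge\zeta),\tag{3}$$
$$\kappa_0:=\frac{L(\zeta)-L(1-\zeta)+1-2\zeta}{\Gamma},\qquad \kappa_c:=\sup_{x>\zeta}\frac{h(x)-1}{1-g(x)}.\tag{4}$$
Lemma 7 shows that $0<\kappa_0\le\kappa_c<\infty$, with $\kappa_c=\kappa_0$ when $\zeta\ge0.1$. For example, $\kappa_c\approx0.118$ when $\zeta=0.4$.

**Theorem 1.** *Suppose that $\lambda\to\infty$, $k\lambda^2=o(\mathcal E)$ and $\mathcal E/D\to\kappa\in(0,\infty]$. Then the acute angle between $\hat v$ and $\theta$ tends to zero in probability. Moreover:*

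*(a) If $\kappa<\kappa_c$, then $\hat z_{\rm full}/n$ converges in probability to the largest root $x_\kappa$ of*
$$L(x)-2x=L(1-\zeta)-1+\kappa\Gamma,\tag{5}$$
*and $\zeta<x_\kappa<1/2$.*

*(b) If $\kappa>\kappa_c$, then $\hat z_{\rm full}-z=O_P(\vartheta^{-2})$. If also $\vartheta\to0$, then, for a two-sided standard Brownian motion $\mathbb B$,*
$$\vartheta^2(\hat z_{\rm full}-z)\xrightarrow{d}\operatorname*{argmax}_{\xi\in\mathbb R}\Bigl\{\mathbb B(\xi)-\frac{|\xi|}2+\frac{\kappa_0}{2\kappa}\xi\Bigr\}.\tag{6}$$

When $\kappa=\infty$, (6) is the classical law for a known direction (Yao, 1987). This covers the theoretical tuning $\lambda=2\sqrt{\log(p\log n)}$ of Wang and Samworth. For that tuning, once $\mathcal E/(k\log p)\to\infty$, neither splitting nor the factor $\log\log n$ in their error bound is needed.

For their recommended tuning $\lambda=\sqrt{2^{-1}\log(p\log n)}$, however,
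$$D\sim\frac{2p^{3/4}}{(\pi\log p)^{1/2}(\log n)^{1/4}}.$$
Thus a change in one coordinate, whose CUSUM peak is roughly $p^{3/8}$ standard deviations high, can be mislocated by a fixed fraction of $n$.

### 3.2 Below the threshold

For a fixed $\delta>0$ we consider two kinds of change. In each, $G$ is the part of the energy retained by thresholding.

* **(S)** Large entries: $\mathcal E\ge kp^\delta$. Put $G:=\mathcal E$.
* **(W)** Small entries: $\|a\|_\infty\le p^{-\delta}$. Put $G:=\pi_\lambda\mathcal E$.

**Theorem 2.** *Assume $D\ge p^\delta$ and either (S) or (W). If $G=o(D)$, then $\mathbb P(\hat z_{\rm full}/n\ge\zeta+c_0)\to1$ for some $c_0>0$. If $G\le p^{-\delta}D$, as is always the case under (W), then $\hat z_{\rm full}/n\to1/2$ in probability.*

Theorems 1 and 2 settle the case (S) when $\lambda\to\infty$ and $\lambda^2=O(\log p)$. The estimator is consistent if $\liminf\mathcal E/D>\kappa_c$, and inconsistent if $\limsup\mathcal E/D<\kappa_c$.

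Attraction to the midpoint may flatter the algorithm in simulations. For $n=500$, $z=200$ and $k=p$, Table 2 of Wang and Samworth reports root mean squared errors of $48.8$, $55.0$ and $59.6$, against more than $110$ for every competitor. The constant estimator $n/2$ has error $50$. This is only suggestive, since our results are asymptotic.

### 3.3 The best regularisation parameter

Raising $\lambda$ lowers $D$ but discards signal. The next result gives the best that this trade-off can achieve.

**Theorem 3.** *Let $k=p^{c+o(1)}$ with $c\in[0,1)$, and let every non-zero entry of $a$ have modulus $\sqrt{2r\log p}$, where $r>0$.*

*(a) If $r<(1-\sqrt c)^2$, then for every sequence $\lambda\ge0$ and every $x<1/2$, we have $\limsup\mathbb P(\hat z_{\rm full}\le xn)\le1/2$.*

*(b) If $r>(1-\sqrt c)^2$, then $\hat z_{\rm full}$ is consistent for some sequence $\lambda$.*

The curve $r=(1-\sqrt c)^2$ is the boundary of the maximum test (Donoho and Jin, 2004). Above it, the proof shows that the column containing the largest entry of $|T|$ is already consistent. In this sense the full-sample algorithm gains nothing from pooling coordinates, however it is tuned.

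## 4 Removing the bias

Splitting eliminates the second term in (2). It can also be subtracted directly.

> **Algorithm 1** (degrees-of-freedom correction).
> **Input:** $X_1,\dots,X_n$ and $\lambda\ge0$.
> **Step 1.** Compute $T$, $S$ and the counts $d_s$.
> **Step 2.** Find the leading singular value $\hat\sigma$ of $S$, and unit singular vectors with $S\hat u=\hat\sigma\hat v$.
> **Output:** $\hat z_{\rm corr}\in\operatorname{argmax}_t\bigl|\hat v^\top T_t-\hat\sigma^{-1}\sum_s\hat u_sd_sR_{st}\bigr|$.

**Theorem 4.** *(a) Assume $D\ge p^\delta$ and either (S) or (W). If $G\ge p^\delta D^{1/2}$, then $\hat z_{\rm split}$ and $\hat z_{\rm corr}$ are consistent. If $G\le p^{-\delta}D^{1/2}$, then $\hat z_{\rm split}$ is not.*

*(b) Under the hypotheses of Theorem 1, for every $\kappa\in(0,\infty]$, the conclusions of Theorem 1(b) hold for $\hat z_{\rm corr}$ with the last term in (6) deleted.*

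Substituting $D=p^{1-q+o(1)}$ in Theorems 1, 2 and 4 gives the following comparison.

**Corollary 5.** *Let the non-zero entries of $\theta$ have equal moduli. Suppose $k\asymp p^c$, $\mathcal E\asymp p^b$ and $\lambda^2\sim2q\log p$, where $b\ne c$ and $q\in(0,1)$. Put*
$$b_{\rm full}:=\max(c,1-q),\qquad b_{\rm split}:=\operatorname{median}\Bigl(\frac{1-q}2,\ c,\ \frac{1+q}2\Bigr).$$
*Each of $\hat z_{\rm full}$ and $\hat z_{\rm split}$ is consistent when $b$ exceeds its exponent, and inconsistent when $b$ is below it. The estimator $\hat z_{\rm corr}$ is consistent when $b>b_{\rm split}$.*

We always have $b_{\rm split}\le b_{\rm full}$. The recommended tuning has $q=1/4$, giving exponents $3/4$ and $3/8$ for very sparse changes. The infima over $q$ are $c$ and $\min(c,1/2)$.

Our last result sharpens the second infimum and allows arbitrary entries. Let $m_n:=\log\log n$ and
$$\mathcal E^*:=\begin{cases}k\log(epm_n/k^2),&k<\sqrt{pm_n},\\ \sqrt{pm_n},&k\ge\sqrt{pm_n}.\end{cases}$$
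In our regime, this is the minimax energy for detecting a change at an unrestricted location (Liu et al., 2021). It is within a factor $O(m_n^{1/2})$ of the energy needed at a known location (Collier, Comminges and Tsybakov, 2017).

**Theorem 6.** *Take $\lambda^2=2\log p$ if $k<p^{0.4}$, and $\lambda^2=2\max\{\log(pm_n/k^2),0\}$ otherwise. If $\mathcal E/\mathcal E^*\to\infty$, then $\hat z_{\rm split}$ is consistent.*

This tuning uses knowledge of $k$; we do not address adaptation.

## 5 Proofs of main results

We identify a vector in $\mathbb R^{n-1}$ with a step function on $n-1$ equal cells of $(0,1)$, and write $\langle\cdot,\cdot\rangle$ for the $L^2(0,1)$ inner product. Kernels act as integral operators. We rescale so that $\|\hat u\|_{L^2}=1$ and $S\hat u=(n-1)^{-1}\sum_s\hat u_sS_s$. Then $\hat z_{\rm full}$ maximises $|F_t|$, where
$$F_t:=\langle\hat u,S^\top T_t\rangle .$$

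Functions of $x$ are also viewed as functions of $y=\ell(x)$. We have $dx=w\,dy$, where $w=2x(1-x)=\frac12\operatorname{sech}^2y$. Put $y_t:=\ell(t/n)$ and $y_*:=\ell(\zeta)<0$.

Each row of $U$ samples a stationary Ornstein–Uhlenbeck process at the points $y_t$, which span less than $\log n$. Splitting this range into unit intervals and using Borell's inequality gives, for fixed $b\geq 0$,
$$\mathbb E\max_t|U_{jt}|\le Cm_n^{1/2},\qquad \mathbb P\Bigl(\max_t|U_{jt}|>\sqrt{2b\log p}\Bigr)\le p^{-b+o(1)}.\tag{7}$$

A row *survives* if it is non-zero in $S$. The estimator $\hat z_{\rm full}$ depends only on the surviving rows. When there is no change, its law is symmetric about $n/2$, by time reversal.

### Proof of Theorem 1

Put $V:=S-a\gamma^\top$. In changed rows $|V_{js}|\le\lambda+|U_{js}|$, and in the others $V_{js}=\eta(U_{js})$. Given $|Z|>\lambda$, the overshoot $|Z|-\lambda$ is stochastically smaller than an exponential variable of rate $\lambda$. Hence
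$$\mathbb E|\eta(Z)|^i\le C_i\pi_\lambda\lambda^{-i},\qquad \mathbb E|Z\eta(Z)|^i\le C_i\pi_\lambda .$$
In particular, $\mathbb E\|V_s\|_2^2\le C(k\lambda^2+D\lambda^{-2})=o(\mathcal E)$. So the Hilbert–Schmidt norm of $V$ is negligible beside that of the rank-one operator $a\gamma^\top$. Consequently, with suitable signs, $\|\hat v-\theta/\vartheta\|_2\to0$ and $\hat u\to g/\Gamma^{1/2}$ in $L^2$, in probability. Here $\|g\|_{L^2}^2=\Gamma$ by Lemma 7.

Let $\bar d_s:=\mathbb Ed_s=D+O(k)$ and $Q_{st}:=V_s^\top U_t-\bar d_sR_{st}$. By (1),
$$F_t=(a^\top S\hat u)\gamma_t+\langle\hat u\bar d,R_{\cdot t}\rangle+\langle\hat u,\gamma\rangle a^\top U_t+\langle\hat u,Q_{\cdot t}\rangle.\tag{8}$$
We have $a^\top S\hat u/\mathcal E\to\Gamma^{1/2}$, and $\hat u\bar d/\mathcal E\to g/(\kappa\Gamma^{1/2})$ in $L^2$, both in probability.

*The noise terms.* By Stein's identity, $Q_{st}$ is a sum of independent centred row contributions. If $|y_t-y_{t'}|=r\le1$, then
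$$U_{jt}-U_{jt'}=(R_{st}-R_{st'})U_{js}+Z',$$
where $|R_{st}-R_{st'}|\le r$, and $Z'$ is independent of $U_{js}$ with variance at most $2r$. For $i\in\{2,4\}$, the $i$th moment of $V_{js}(U_{jt}-U_{jt'})$ is therefore at most $C\pi_\lambda(r^i+r^{i/2}\lambda^{-i})$ in unchanged rows, and $C\lambda^ir^{i/2}$ in changed rows. With $\varepsilon_p:=\lambda^{-2}+k\lambda^2/\mathcal E\to0$, this gives
$$\mathbb E(Q_{st}-Q_{st'})^4\le C\mathcal E^2r^2(r+\varepsilon_p)^2 .$$
Similarly, $\mathbb EQ_{st}^4\le C\mathcal E^2$.

We chain in $L^4$ for each $s$ (van der Vaart and Wellner, 1996, Theorem 2.2.4) and then average over $s$. For any $t_0$ and $r\le1/2$, with maxima over $|y_t-y_{t_0}|\le r$, we obtain
$$\mathbb E\max\|Q_{\cdot t}-Q_{\cdot t_0}\|_{L^2}^4\le C\mathcal E^2r^2(r+\varepsilon_p)^2,\qquad \mathbb E\max|a^\top(U_t-U_{t_0})|^4\le C\mathcal E^2r^2.\tag{9}$$
The last two terms of (8) are thus $O_P(\mathcal E^{1/2}\log^{1/4}n)$ uniformly in $t$. This is $o_P(\mathcal E)$, because $\mathcal E/\log p\to\infty$: either $\lambda^2\ge\log p$, or $\mathcal E\gtrsim D\ge p^{1/3}$. Hence, uniformly in $t$,
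$$\frac{F_t}{\mathcal E\Gamma^{1/2}}=g(t/n)+\frac{(Rg)(t/n)}{\kappa\Gamma}+o_P(1).$$
Lemma 7 now yields (a), and also consistency when $\kappa>\kappa_c$.

*Local behaviour.* Let $\kappa>\kappa_c$. Choose $r_p\to0$ so slowly that $\mathcal Er_p\to\infty$ and $\mathbb P(|y_{\hat z_{\rm full}}-y_z|\le r_p)\to1$. With probability tending to one, $F_t>0$ throughout this window.

Within the window, $(R_{\cdot t}-R_{\cdot z})/(y_t-y_z)$ is bounded by one and converges pointwise off $\zeta$ to $g\operatorname{sgn}(\cdot-\zeta)$, uniformly in $t\neq z$. By Lemma 7, $\int g^2\operatorname{sgn}(\cdot-\zeta)=\kappa_0\Gamma$. Setting $\xi_t:=2\mathcal E(y_t-y_z)=\{1+o(1)\}\vartheta^2(t-z)$, we get from (8) that
$$\frac{F_t-F_z}{\Gamma^{1/2}}=-\frac{|\xi_t|}2+\frac{\kappa_0\xi_t}{2\kappa}+o_P(1)|\xi_t|+\{1+o_P(1)\}a^\top(U_t-U_z)+\frac{\langle\hat u,Q_{\cdot t}-Q_{\cdot z}\rangle}{\Gamma^{1/2}},\tag{10}$$
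uniformly over the window.

Since $\kappa>\kappa_0$, the first three terms total at most $-c_0|\xi_t|$ with probability tending to one. Apply (9) and Markov's inequality on the shells $2^iM\le|\xi_t|<2^{i+1}M$. The probability that the last two terms reach $c_0|\xi_t|$ for some $|\xi_t|\ge M$ is then at most $CM^{-2}+o(1)$. This proves the rate.

On bounded sets of $\xi$, the last term of (10) is $o_P(1)$, by (9). The process $a^\top(U_t-U_z)$ has the law of $\mathcal E^{1/2}\{\mathcal O(\xi_t/(2\mathcal E))-\mathcal O(0)\}$ for an Ornstein–Uhlenbeck process $\mathcal O$, and this converges locally uniformly in law to $\mathbb B$. If $\vartheta\to0$, the mesh of the points $\xi_t$ vanishes. The limiting process has an almost surely unique maximiser, so the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives (6). ∎

### Proof of Theorem 2

The kernel $K$ and the functions $u_\alpha,\nu_\alpha$ are defined in Section 6.2. Put $\alpha:=G/D$ for the first claim and $\alpha:=0$ for the second. By Lemma 11, for some $\varepsilon>0$,
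$$S_s^\top S_t=D(K_{st}+\alpha\gamma_s\gamma_t)+O_\prec(p^{-\varepsilon}D),\qquad S_s^\top T_t=D(R_{st}+\alpha\gamma_s\gamma_t)+O_\prec(p^{-\varepsilon}D).\tag{11}$$
By Lemma 12, $\|\hat u-u_\alpha\|_{L^2}$ and the discretisation errors are polynomially small. By Lemma 10, $\|u_\alpha\|_{L^1}\ge p^{-o(1)}$. Hence, uniformly in $t$,
$$\frac{F_t}{D\|u_\alpha\|_{L^1}}=(R\nu_\alpha)(t/n)+O(\alpha)+o_P(1).$$
The function $R\nu_\alpha$ is positive and $1$-Lipschitz in $y$. The two claims follow from parts (c) and (b) of Lemma 9 respectively. ∎

### Proof of Theorem 3

(a) Pass to a subsequence on which $\lambda^2/(2\log p)\to q\in[0,\infty]$.

If $q\ge1$, then by (7) the probability that a changed row survives is at most $p^{c-(1-\sqrt r)^2+o(1)}\to0$. Outside that event the output equals that computed from the unchanged rows, whose law is symmetric about $n/2$.

If $q<1$, then $D=p^{1-q+o(1)}$. By (7), the expected number of surviving changed rows is at most $p^{c-(\sqrt q-\sqrt r)_+^2+o(1)}$. Since $q-(\sqrt q-\sqrt r)_+^2$ increases in $q$,
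$$c-(\sqrt q-\sqrt r)_+^2-(1-q)\le c-(1-\sqrt r)^2<0 .$$
All entries of $T$ are $O_\prec(1)$, so the changed rows contribute $O_\prec(p^{-\varepsilon}D)$ to $S_s^\top S_t$ and $S_s^\top T_t$. By Lemma 11, (11) holds with $\alpha=0$. The previous proof then gives $\hat z_{\rm full}/n\to1/2$.

(b) Changing the signs of rows does not affect the output, so assume $a\ge0$. Put $M:=\sqrt{2\log p}$ and $m:=\sqrt r+\sqrt c>1$. Fix $0<\varepsilon<\min(m-1,\sqrt r/4)$ and take $\lambda:=(m-\varepsilon)M$. The following hold with probability tending to one.

* No unchanged row survives, by (7).
* Some changed row survives, because the maximum of $T_{jz}$ over changed rows is $\{m+o_P(1)\}M$.
* For all changed rows $j$ and all $s,t$, we have $U_{js}^2+(U_{jt}-R_{st}U_{js})^2\le(\sqrt c+\varepsilon)^2M^2$.

For the third claim, consider $U_{js}\cos\phi+(U_{jt}-R_{st}U_{js})\sin\phi$, indexed by $(s,t,\phi)$. This Gaussian process has variance at most one and expected supremum $O(m_n^{1/2})$. Borell's inequality and a union bound over $k$ rows give the claim.

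On these events, suppose that $S_{js}\ne0$. Then necessarily $T_{js}>\lambda$, which forces $\gamma_s\ge1-2\varepsilon/\sqrt r$ and $|U_{js}/M-\sqrt c|\le\varepsilon$. For every $t$, it follows that $|R_{st}-\gamma_t|\le|y_s-y_z|=O(\varepsilon)$ and $|U_{jt}-R_{st}U_{js}|=O(\varepsilon^{1/2}M)$. Every surviving row therefore satisfies $T_{jt}/M=m\gamma_t+O(\varepsilon^{1/2})$.

The matrix $S$ is non-negative. Each of its connected blocks has a simple leading singular value with non-negative singular vectors, by the Perron–Frobenius theorem. Two blocks tie with probability zero, since $T$ has a density. So we may take $\hat v\ge0$, supported on surviving rows, and
$$\hat v^\top T_t=M\|\hat v\|_1\{m\gamma_t+O(\varepsilon^{1/2})\}.$$
Thus $\gamma_{\hat z_{\rm full}}\ge1-O(\varepsilon^{1/2})$. Letting $\varepsilon\to0$ slowly enough proves (b). ∎

### Proof of Theorem 4

(a) Put $\alpha:=G/D$. Lemmas 9–12 give, for some $\varepsilon>0$,
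$$\langle\hat u,S^\top a\rangle=G\langle g,u_\alpha\rangle+O_\prec(p^{-\varepsilon}G+G^{1/2}+1),\qquad\|S\hat u\|_2^2=(D+G)p^{o_P(1)},\tag{12}$$
where $p^{-o(1)}\le\langle g,u_\alpha\rangle\le1$.

If $G\ge p^\delta D^{1/2}$, then $\langle\hat u,S^\top a\rangle\ge p^{\delta/2}(D+G)^{1/2}$ with probability tending to one. By Lemma 11(iii), the corrected criterion is proportional to
$$\langle\hat u,S^\top a\rangle\gamma_t+O_\prec\{(D+G)^{1/2}\}.$$
So $\hat z_{\rm corr}$ is consistent.

The two half-samples are independent copies of the model with $n$, $z$ and $\mathcal E$ halved. We use our notation for the first half, decreasing $\delta$ if necessary. Given $\hat v$, the projected CUSUM of the second half is $\beta\gamma+\bar U$, where $\bar U$ is distributed as a row of $U$ and
$$\beta:=\hat v^\top a=\frac{\langle\hat u,S^\top a\rangle}{\|S\hat u\|_2}.$$
By (7), $\hat z_{\rm split}$ is consistent if $\beta^2/m_n\to\infty$ in probability. By (12), this holds when $G\ge p^\delta D^{1/2}$.

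If instead $G\le p^{-\delta}D^{1/2}$, then (12) gives $\beta\to0$ in probability. The Kullback–Leibler divergence between the conditional laws of $\beta\gamma+\bar U$ and $\bar U$ is $\beta^2/2$. The output is therefore within $o(1)$ in total variation of a variable symmetric about the midpoint, and cannot be consistent.

(b) The correction replaces the second term of (8) by $\langle\hat u(\bar d-d),R_{\cdot t}\rangle$. Both the modulus of this term and its Lipschitz constant in $y_t$ are at most $\|\bar d-d\|_{L^2}$. Since $\operatorname{var}(d_s)\le D+k$, this is $o_P(\mathcal E)$. The proof of Theorem 1 now applies with $1/\kappa$ replaced by zero. ∎

### Proof of Theorem 6

As above, it suffices to show that $\beta^2/m_n\to\infty$, and we may argue along subsequences.

If $k<p^{0.4}$, then $k\lambda^2=o(\mathcal E)$ and $D\le1$. Theorem 1 gives $\beta^2/\mathcal E\to1$, which suffices.

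Now let $k\ge p^{0.4}$. When $\lambda=0$ the output is invariant under rotations of $\mathbb R^p$, so we may replace $\theta$ by a $1$-sparse vector of the same length. After this reduction, in all cases,
$$D\ge p^{0.79},\qquad k\le p^{0.51},\qquad k\lambda^2=o(\mathcal E),\qquad\frac{\mathcal E^2}{Dm_n}\to\infty .$$
For $\lambda>0$, the last relation uses $D\le pe^{-\lambda^2/2}=k^2/m_n$.

If $\mathcal E\ge p^{0.6}$, then (S) holds and Theorem 4(a) applies. Otherwise the changed rows contribute $O_\prec(\mathcal E+k)=O_\prec(p^{-0.1}D)$ to $S_s^\top S_t$, so Lemma 12 applies with $\alpha=0$. Also, uniformly in $s$,
$$S_s^\top a=\mathcal E\gamma_s+a^\top U_s+O(\lambda\sqrt{k\mathcal E})=\mathcal E\{\gamma_s+o_P(1)\}.$$
Using Lemma 10, we obtain
$$\langle\hat u,S^\top a\rangle=\mathcal E\|u_0\|_{L^1}\{\langle g,\nu_0\rangle+o_P(1)\},\qquad\|S\hat u\|_2^2=\{1+o_P(1)\}D\Lambda_0 .$$
Since $K\le1$ pointwise, $\Lambda_0=\langle u_0,Ku_0\rangle\le\|u_0\|_{L^1}^2$. Lemma 9(a) now gives $\beta^2\ge c_0\mathcal E^2/D$ with probability tending to one. ∎

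## 6 Auxiliary results

### 6.1 The limiting criterion in Theorem 1

**Lemma 7.** *We have $\int g^2=\Gamma$ and $\int g^2\operatorname{sgn}(\cdot-\zeta)=\kappa_0\Gamma$. Also $0<\kappa_0\le\kappa_c<\infty$, with $\kappa_c=\kappa_0$ if $\zeta\ge0.1$. The continuous function $g+Rg/(\kappa\Gamma)$ is positive on $(0,1)$ and vanishes at both ends. Its unique maximiser is $\zeta$ if $\kappa>\kappa_c$, and $x_\kappa\in(\zeta,1/2)$ if $\kappa<\kappa_c$.*

*Proof.* Integration gives
$$\Gamma_+:=\int_\zeta^1g^2=L(\zeta)-\zeta,\qquad\Gamma_-:=\int_0^\zeta g^2=L(1-\zeta)-(1-\zeta),$$
which proves the two identities. As $\Gamma_\pm=\int_0^\infty e^{-2r}w(y_*\pm r)\,dr$ and $y_*<0$, we have $\kappa_0>0$.

For $x\ge\zeta$, splitting the integral at $\zeta$ and $x$ gives
$$(Rg)(x)=g(x)\{\Gamma_-+(x-\zeta)+L(x)-x\}=\Gamma h(x).$$
Since $dL/dy=2\{L(x)-x\}$, for $x>\zeta$ we have
$$\frac d{dy}(\kappa\Gamma g+Rg)=g(x)\{L(x)-2x-L(1-\zeta)+1-\kappa\Gamma\}.\tag{13}$$
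In particular, the ratio in (4) tends to $\kappa_0$ as $x\downarrow\zeta$, so $\kappa_0\le\kappa_c<\infty$.

Next, $L'(x)=\sum_{i\ge2}(1-x)^{i-2}/i$ is positive and strictly decreasing, with $L'(0.1)<2$. So $L(x)-2x$ is strictly concave, and decreasing on $[0.1,1)$. If $\zeta\ge0.1$ and $\kappa=\kappa_0$, then (13) is negative, whence $\kappa_c=\kappa_0$.

For $x<\zeta$, the reflected calculation gives
$$\frac d{dy}Rg=g(x)\{2(1-x)-L(1-x)+L(\zeta)-1\}\ge g(x)\kappa_0\Gamma>0 .$$
All maximisers therefore lie in $[\zeta,1)$. By (4), $\zeta$ is the unique maximiser if $\kappa>\kappa_c$, and is not a maximiser if $\kappa<\kappa_c$. In the latter case, strict concavity in (13) leaves the largest root of (5) as the only candidate. Finally, (13) is negative for $x\ge1/2$, because $L(1/2)<L(1-\zeta)$. ∎

### 6.2 The thresholded noise operator

For standard normals $Z,Z'$ with correlation $\rho\in[0,1]$, let $\psi(\rho):=\mathbb E\{\eta(Z)\eta(Z')\}/\pi_\lambda$. Define
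$$K(x,x'):=\psi\{R(x,x')\},\qquad K_{st}:=\psi(R_{st}),\qquad f(y):=\psi(e^{-|y|}),\qquad I:=\int_{\mathbb R} f .$$
In the coordinate $y$, we have $Ku=f*(wu)$.

For $\alpha\ge0$, the operator $H_\alpha:=K+\alpha g\otimes g$ is compact and positive semidefinite, with a strictly positive kernel. By Jentzsch's theorem its largest eigenvalue $\Lambda_\alpha$ is simple, with a positive unit eigenfunction $u_\alpha$. Let $\Delta_\alpha$ be the gap to the next eigenvalue, and put $\nu_\alpha:=u_\alpha/\|u_\alpha\|_{L^1}$. Since $K$ depends continuously on $\lambda$, both $\Lambda_0$ and $\Delta_0$ are bounded away from zero for bounded $\lambda$.

**Lemma 8.** *The function $\psi$ is strictly increasing and $1$-Lipschitz, with $\psi(0)=0$. As $\lambda\to\infty$:*

*(a) $f(y)\ge\exp\{-(e^{2y}-1)\lambda^2/2-o(\lambda^2)\}$ for each $y>0$, and $I\ge e^{-o(\lambda^2)}$;*

*(b) $K\chi/I\to w\chi$ uniformly for each $\chi\in C[0,1]$, and $\Lambda_0/I\to1/2$;*

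*(c) $\langle\phi,K\phi\rangle/I\le\int\phi^2w\,dx+o(1)$, uniformly over unit $\phi\in L^2$.*

*Proof.* Gaussian integration by parts gives $\psi'(\rho)=\mathbb P(|Z|>\lambda,|Z'|>\lambda)/\pi_\lambda\in(0,1]$.

On $\{Z\ge0\}$ we have $\mathbb E\{\eta(Z')\mid Z\}\ge\max(\rho Z-\lambda,0)$, and symmetrically on $\{Z\le0\}$. Hence
$$\pi_\lambda\psi(\rho)\ge\mathbb E\,\eta(\rho Z)^2\ge\mathbb P(\rho|Z|>\lambda+1).$$
This bounds $f$ from below. Since $I\ge2yf(y)$ for every $y>0$, (a) follows.

If $|Z|$ and $|Z'|$ both exceed $\lambda$, then one of $|Z\pm Z'|$ exceeds $2\lambda$. So $\pi_\lambda\psi(\rho)\le2\rho e^{-\lambda^2/(1+\rho)}$. For each $r>0$, it follows that $\int_{|y|>r}f$ is exponentially small in $\lambda^2$, and hence is $o(I)$. Thus $f/I$ is an approximate identity, which gives the first part of (b).

Part (c) follows from $\langle\phi,K\phi\rangle\le\int\phi^2K1\,dx$, and shows that $\limsup\Lambda_0/I\le\max w=1/2$. Continuous test functions concentrated near $x=1/2$ give the matching lower bound. ∎

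The next proof uses the reflection comparison known as polarisation (Baernstein and Taylor, 1976).

**Lemma 9.** *The following hold with positive constants that do not depend on $\lambda\ge0$ or $\alpha\ge0$.*

*(a) $\langle g,\nu_\alpha\rangle\ge c_0$.*

*(b) $(R\nu_0)(1/2)-(R\nu_0)(x)\ge c_\varepsilon$ whenever $|x-1/2|\ge\varepsilon$.*

*(c) $R\nu_\alpha$ increases on $(0,\zeta]$ and decreases on $[1/2,1)$, and $\max R\nu_\alpha\ge(R\nu_\alpha)(\zeta)+c_0$.*

*Proof.* Say that $u\ge0$ *leans right of* $b$ if $u(b+r)\ge u(b-r)$ for all $r>0$, in the coordinate $y$. Sums and products preserve this property. So does convolution with $f$, because
$$(f*u)(b+r)-(f*u)(b-r)=\int_0^\infty\{f(r-r')-f(r+r')\}\{u(b+r')-u(b-r')\}\,dr'.$$
Now $w$ leans right of every $b\le0$, and $g$ leans right of every $b\le y_*$. The iterates $(H_\alpha/\Lambda_\alpha)^i1$ converge uniformly to a positive multiple of $u_\alpha$. Hence $\nu_\alpha$ leans right of every $b\le y_*$, and likewise leans left of every $b\ge0$. Moreover, $\nu_0$ is even and leans right of every $b\le0$.

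In particular, $\nu_\alpha$ increases on $(0,\zeta]$ and decreases on $[1/2,1)$. For $x\leq\zeta$, it therefore gives mass at most $x/\zeta$ to $(0,x)$ and at most $2x$ to $(1-x,1)$. So the measures $\nu_\alpha\,dx$ form a tight family on $(0,1)$, which proves (a).

If $\nu$ leans right of $b<0$, then
$$\frac{d(R\nu)}{dy}(b)=\int\operatorname{sgn}(y-b)e^{-|y-b|}\nu\,dx\ge\int\omega_b\,\nu\,dx,\tag{14}$$
where
$$\omega_b(y):=\mathbb 1_{\{y>b\}}e^{b-y}\Bigl\{1-\frac{w(2b-y)}{w(y)}\Bigr\}$$
is bounded, continuous, and positive for $y>b$. This inequality and its mirror image give the monotonicity in (c).

The density $\nu_0$ gives mass at least $1/4$ to $[1/2,3/4]$. For $\nu=\nu_0$, the right side of (14) is therefore bounded below for $b$ in any compact subset of $(-\infty,0)$. Together with symmetry, this proves (b).

Suppose that the last claim in (c) fails along a sequence of pairs $(\lambda,\alpha)$. Pass to a subsequence on which $\nu_\alpha\,dx$ converges weakly to a probability measure $\bar\nu$ on $(0,1)$, and on which $\lambda$ is bounded or diverges. Note that $\Lambda_\alpha\ge\max(\Lambda_0,\alpha\Gamma)$. We claim that $\bar\nu\{\zeta\}=0$.

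For bounded $\lambda$, this follows from $\nu_\alpha\le(1+\alpha)/\Lambda_\alpha\le C$. For $\lambda\to\infty$, testing the eigenvalue equation against a continuous $\chi\ge0$ gives
$$\langle\chi,\nu_\alpha\rangle\le\frac{\langle K\chi,\nu_\alpha\rangle}{\Lambda_0}+\frac{\|\chi\|_{L^1}}\Gamma .$$
By Lemma 8(b), $\int\chi\,d\bar\nu\le\int2w\chi\,d\bar\nu+\|\chi\|_{L^1}/\Gamma$. Letting $\chi$ decrease to the indicator of $\{\zeta\}$ yields $\bar\nu\{\zeta\}\le4\zeta(1-\zeta)\bar\nu\{\zeta\}$, and the claim follows.

Thus $R\bar\nu$ is differentiable at $\zeta$, and (14) passes to the limit at $b=y_*$. Since $\nu_\alpha w$ leans right of $y_*$, we have $\bar\nu(\zeta,1)\ge1/2$, so the derivative is positive. Hence $(R\bar\nu)(x)>(R\bar\nu)(\zeta)$ for some $x$. As $R\nu_\alpha\to R\bar\nu$ pointwise, this contradicts the choice of sequence. ∎

**Lemma 10.** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $\lambda,\alpha\ge0$,*
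$$\|u_\alpha\|_{L^1}\ge\frac{\Lambda_\alpha}{1+\alpha}\ge\frac{\Delta_\alpha}{1+\alpha}\ge c_\varepsilon e^{-\varepsilon\lambda^2}.$$
*In particular, these quantities are at least $p^{-o(1)}$ when $D\ge1$.*

*Proof.* The first inequality follows from $1\le\|u_\alpha\|_{L^\infty}\le(1+\alpha)\|u_\alpha\|_{L^1}/\Lambda_\alpha$, and the second from positive semidefiniteness.

For the third, first let $\alpha=0$; we need only consider $\lambda\to\infty$. Let $\phi$ be a unit second eigenfunction of $K$. Fix $r>0$ and put $J:=\{x:|\ell(x)|\le r\}$. By Lemma 8(b,c), $\int_Ju_0^2\to1$.

If $\int_J\phi^2<3/4$, the same lemma gives $\Delta_0\ge c_rI$ for large $\lambda$.

Otherwise, for large $\lambda$, both $\int_J\phi^2$ and $\int_Ju_0^2$ are at least $3/4$, and orthogonality gives $|\int_J\phi u_0|\le1/4$. We use the ground-state identity, which is checked by expanding the square, together with $u_0\le1/\Lambda_0$:
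$$\begin{aligned}\Delta_0&=\frac12\iint K(x,x')\frac{\{\phi(x)u_0(x')-\phi(x')u_0(x)\}^2}{u_0(x)u_0(x')}\,dx\,dx'\\&\ge f(2r)\Lambda_0^2\Bigl\{\int_J\phi^2\int_Ju_0^2-\Bigl(\int_J\phi u_0\Bigr)^2\Bigr\}\ge\tfrac12f(2r)\Lambda_0^2 .\end{aligned}$$
As $r$ is arbitrary, Lemma 8 gives $\Delta_0\ge e^{-o(\lambda^2)}$.

For general $\alpha$, we have $\Lambda_\alpha\ge\Lambda_0+\alpha\langle g,u_0\rangle^2$. By interlacing and Weyl's inequality, the second eigenvalue of $H_\alpha$ is at most $\min(\Lambda_0,\Lambda_0-\Delta_0+\alpha)$. Since $\Delta_0\le1$,
$$\Delta_\alpha\ge\max\{\alpha\langle g,u_0\rangle^2,\ \Delta_0-\alpha\}\ge\tfrac13(1+\alpha)\Delta_0\langle g,u_0\rangle^2 .$$
Lemma 9(a) gives $\langle g,u_0\rangle\ge c_0\Delta_0$, which completes the bound. The final claim holds because $D\ge1$ implies $\lambda^2\le2\log p$. ∎

### 6.3 Concentration and perturbation

**Lemma 11.** *Let $D\ge p^\delta$. Up to errors $O_\prec(D^{1/2})$, the unchanged rows contribute $(p-k)\pi_\lambda K_{st}$ to $S_s^\top S_t$ and $(p-k)\pi_\lambda R_{st}$ to $S_s^\top T_t$. Under (S) or (W), there is also $\varepsilon>0$ such that*

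*(i) $S_s^\top S_t-DK_{st}-G\gamma_s\gamma_t\prec p^{-\varepsilon}(D+G)$;*

*(ii) $d_s-D\prec p^{-\varepsilon}(D+G)$;*

*(iii) $S_s^\top U_t-d_sR_{st}\prec(D+G)^{1/2}$;*

*(iv) $S_s^\top a-G\gamma_s\prec p^{-\varepsilon}G+G^{1/2}+1$.*

*Proof.* Suppose that independent variables satisfy $\sum_j\mathbb E|\Psi_j|^i\le p^{o(1)}B^i$ for each even $i\geq2$. Then Rosenthal's and Markov's inequalities give $\sum_j(\Psi_j-\mathbb E\Psi_j)\prec B$, simultaneously for polynomially many such sums.

In a row with $|a_j|\le1$, each of the summands
$$S_{js}S_{jt},\qquad \mathbb 1_{\{S_{js}\ne0\}},\qquad S_{js}U_{jt}-R_{st}\mathbb 1_{\{S_{js}\ne0\}},\qquad S_{js}$$
is bounded by $C(1+T_{js}^2+T_{jt}^2)\mathbb 1_{\{|T_{js}|>\lambda\}}$. If $a_j=0$, Hölder's inequality and $\pi_\lambda\ge1/p$ bound each of its moments by $p^{o(1)}\pi_\lambda$. The third summand is centred in every row, by Stein's identity. This proves the first assertion and handles the unchanged rows in (i)–(iii).

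Under (S), we have $V_{js}=S_{js}-a_j\gamma_s\prec1$, $k\le p^{-\delta}G$ and $\|a\|_1\le p^{-\delta/2}G$. These give (i), (ii) and (iv). The changed rows contribute to (iii) the term $\gamma_sa^\top U_t\prec G^{1/2}$, plus a centred sum that is $O_\prec(k^{1/2})$.

Under (W), row $j$ has likelihood ratio $\exp(a_jT_{jz}-a_j^2/2)$ with respect to an unchanged row. This differs from one by $O(p^{-\delta})$ in every fixed $L^i$ norm. By Hölder's inequality, the moment bounds above persist. Likewise, the means of the first two summands move by at most $p^{-\delta/2}\pi_\lambda$. This gives (i)–(iii).

For the same reason, the derivative $\mathbb P(|b+Z|>\lambda)$ of $b\mapsto\mathbb E\eta(b+Z)$ equals $\pi_\lambda\{1+O(p^{-\delta/2})\}$ for $|b|\le p^{-\delta}$. Hence $\mathbb E(S_s^\top a)=G\gamma_s\{1+O(p^{-\delta/2})\}$. Since $\sum_j\mathbb E|a_jS_{js}|^i\le p^{o(1)}G$ for even $i\geq 2$, (iv) follows. ∎

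**Lemma 12.** *Both $\|\gamma-g\|_{L^2}$ and $\max_t\|R_{\cdot t}-R(\cdot,t/n)\|_{L^2}$ are $O(n^{-1/4})$. Suppose that $D\ge1$ and, for some $\varepsilon>0$,*
$$S_s^\top S_t-D(K_{st}+\alpha\gamma_s\gamma_t)\prec p^{-\varepsilon}D(1+\alpha).$$
*Then, with a suitable sign, $\|\hat u-u_\alpha\|_{L^2}\prec p^{-\varepsilon'}$ for some $\varepsilon'>0$, and $\|S\hat u\|_2^2=\{1+o_P(1)\}D\Lambda_\alpha$.*

*Proof.* The point $s/n$ lies in the $s$th cell. On $[n^{-1/2},1-n^{-1/2}]$, the function $\ell$ varies by $O(n^{-1/2})$ over a cell, and the remaining set has measure $2n^{-1/2}$. Since $R$ is bounded and Lipschitz in $y$, the first claim follows.

As $\psi$ is $1$-Lipschitz, the same argument applies to $K$. The step kernel $S_s^\top S_t/D$ is therefore within $O_\prec\{(1+\alpha)(p^{-\varepsilon}+n^{-1/4})\}$ of $H_\alpha$ in Hilbert–Schmidt norm. By Lemma 10, this is polynomially smaller than $\Delta_\alpha$. The Davis–Kahan theorem and Weyl's inequality complete the proof. ∎
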